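# Adam's Updates Can Have Linear Stable Rank at Subpolynomial Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal update parametrization (μP) sets Adam's learning rate on the premise that an $n\times n$ update direction with order-one entries has spectral norm of order $n$. This premise is justified at fixed batch size and infinite width. We show that, in the worst case, it fails completely at batch size $n^{O(1/\log\log n)}$. We construct a deep linear network, with chosen initial weights, chosen data and a linear loss, on which Adam's directions at steps $2,\dots,T$ have order-one entry size and spectral norm $O(\sqrt n)$. Here $T$ is any constant and Adam's $\epsilon$ is polynomially small. The same effect requires batch size $\Omega(\sqrt n)$ for SignSGD and $\Omega(n)$ for SGD. A variant gives stable rank $B^{\Omega(\log\log B)}$ at batch size $B$ in a two-layer tanh network with Gaussian hidden weights, zero-initialized readout and sufficiently small $\epsilon$. We also determine the worst-case stable rank of Adam's first step up to constants, and show that the later collapse needs batch size $\Omega(\log n)$.

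## 1 Introduction

Wide networks learn features only if their hyperparameters are scaled correctly with width. Yang, Simon and Bernstein (2023) reduced this requirement to a *spectral condition*: each weight matrix and each update should have spectral norm of order $\sqrt{\texttt{fan-out}/\texttt{fan-in}}$. They showed that μP (Yang and Hu, 2021) enforces this condition without computing any singular values.

This works because updates have low *stable rank*, so their entry size determines their spectral norm. For SGD the reason is elementary: a gradient on $B$ examples has rank at most $B$. For Adam, Yang et al. use tensor programs to prove that the stable rank stays bounded as the width grows (their Lemma 1). The batch size is fixed in that argument, and the dependence on it is left open. Their Figure 1 shows gradients keeping a low stable rank at large batch sizes, which suggests that the restriction might be relaxed.

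The dependence matters because larger models are trained with larger batches. The usual remedy is to multiply the learning rate by $B$ or $\sqrt B$ (Malladi et al., 2022; Gupta et al., 2026). One might hope that Adam's stable rank is at worst polynomial in $B$, so that μP is always correct up to a power of the batch size.

We show that this is true of Adam's first step and false from the second step onward.

### 1.1 Road map for the paper

Write Adam's update to an $n\times n$ matrix as $\Delta W=-\eta_tU_t$. We call $U_t$ the *direction*, and write $\operatorname{rms}(U_t)$ for its root-mean-square entry size. Since μP takes $\eta_t=\Theta(1/n)$, the spectral condition asks for $\|U_t\|_*=\Theta(n)$.

A matrix with order-one entry size has spectral norm between order $\sqrt n$ and order $n$. Our main result is that Adam can reach the bottom of this range.

> **Theorem 1 (Collapse at subpolynomial batch size).** Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $T\ge2$. There are $c,C>0$ such that, for every large $n$, there exist
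>
> - $T$ batches of size $B\le n^{C/\log\log n}$, with a linear loss, and
> - a three-layer linear MLP with hidden width $n$ and input and output dimension $TB$, whose initial weights satisfy the spectral condition,
>
> with the following property. If all layers are trained by Adam, with any learning rates and any $\epsilon\in[0,n^{-C}]$, then the directions for the middle layer satisfy
> $$\operatorname{rms}(U_t)\ge c\qquad\text{and}\qquad\|U_t\|_*\le C\sqrt n,\qquad t=2,\dots,T.$$
> In particular, they have stable rank $\Theta(n)$.

Under μP these updates have the prescribed entry size $\Theta(1/n)$. Their spectral norm is only $O(n^{-1/2})$, as in the neural tangent parametrization. The case $\beta_1=0$ is RMSProp with bias correction.

A version of the effect occurs with random initialization and data that do not depend on the width.

> **Theorem 2 (Gaussian initialization).** Fix $\beta_1,\beta_2$ as above, and let $\phi$ be real analytic and not a polynomial, such as tanh or GELU. For every large $m$ there exist an input dimension $n_0$, a number $\epsilon_0>0$, and two batches of size $B\le m^{C/\log\log m}$, with a linear loss and input norms in $[\sqrt{n_0},2\sqrt{n_0}]$, such that the following holds for all $n\ge m$ and $\epsilon\in[0,\epsilon_0]$.
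>
> Let $f(\xi)=W_2\phi(W_1\xi)$, where $W_1\in\mathbb R^{n\times n_0}$ has i.i.d. $\mathcal N(0,1/n_0)$ entries and $W_2\in\mathbb R^{m\times n}$ starts at zero. Train both layers by Adam with any learning rates. With probability at least $0.9$, the second direction for $W_2$ satisfies
> $$\operatorname{rms}(U_2)\ge c\qquad\text{and}\qquad\|U_2\|_*^2\le C(n+m\log m).$$
> For $n\ge m\log m$, its stable rank is $\Omega(m)$, and hence at least $B^{c\log\log B}$.

Both theorems use adversarial data. They do not contradict the fixed-batch theorem of Yang et al. They show that its hidden constant cannot be polynomial in $B$.

### 1.2 Summary of contributions

- We construct the examples of Theorems 1 and 2 (Section 3).
- We show that, for $\epsilon>0$ and $B\le\sqrt n$, the worst-case stable rank of Adam's first direction is $\Theta(B^2\log(en/B^2))$. It is $O(B^2)$ if the entry size is order one (Theorem 3).
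- We bound the stable rank at any step in terms of batch size, step number and entry size, with no distributional assumption (Theorem 4).
- We deduce that neither a batch-size correction nor Frobenius normalization guarantees the spectral condition for Adam (Section 5).

The table gives the smallest batch size at which a direction with order-one entry size can have stable rank $\Omega(n)$.

| Optimizer | Batch size | Source |
|---|---|---|
| SGD | $\Theta(n)$ | rank of the gradient |
| SignSGD, no zero gradient entries | $\Theta(\sqrt n)$ | Forster (2002); Amano (2026) |
| Adam, step 1 | $\Theta(\sqrt n)$ | Theorem 3; Amano (2026) |
| Adam, any fixed step $t\ge2$ | between $\Omega(\log n)$ and $n^{O(1/\log\log n)}$ | Theorems 4 and 1 |

## 2 Preliminaries

**Norms.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the spectral or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a nonzero $A\in\mathbb R^{m\times n}$,
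$$\operatorname{rms}(A)=\frac{\|A\|_F}{\sqrt{mn}},\qquad \operatorname{srank}(A)=\frac{\|A\|_F^2}{\|A\|_*^2}.$$

**Adam.** Given gradients $G_1,G_2,\dots$, Adam (Kingma and Ba, 2015) computes
$$M_t=\frac{\sum_{s\le t}\beta_1^{t-s}G_s}{\sum_{s\le t}\beta_1^{t-s}},\qquad V_t=\frac{\sum_{s\le t}\beta_2^{t-s}G_s^2}{\sum_{s\le t}\beta_2^{t-s}},\qquad U_t=\frac{M_t}{\sqrt{V_t}+\epsilon}.$$
All operations are entrywise, $0/0=0$, and there is no weight decay. Multiplying all gradients and $\epsilon$ by one positive number leaves $U_t$ unchanged. By Cauchy–Schwarz, the entries of $U_t$ are bounded in terms of $\beta_1,\beta_2,t$.

**Losses.** Under a *linear loss*, an example is a pair $(\xi,r)$ with loss $\langle r,f(\xi)\rangle$. Losses are averaged over the batch. We always take $|r|\le1/\sqrt{n_{\rm out}}$, where $n_{\rm out}$ is the output dimension. The squared loss gives the same gradients if its target is set to $f(\xi)-r$ when the example is used.

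**Constants.** The positive constants $c,C$ may change between lines. Unless called absolute, they may depend on $\beta_1,\beta_2,T$, and on nothing else.

## 3 Adam's second moment can erase low-rank structure

We start with a small example that shows the mechanism. We then restore order-one entry size, and finally realize the gradients in networks.

### 3.1 Warmup: batch size two

Two gradients let us control Adam's numerator and denominator separately.

**Lemma 1.** *Given matrices $P,Q$, set*
$$G_1=Q+\tfrac{\beta_1}{\beta_2}P,\qquad G_2=P-\beta_1Q,\qquad G_t=P\quad(t\ge3).\tag{1}$$
*For $t\ge2$ there are $a_t,b_t>0$ and $0<\theta_t\le\theta_2=\beta_2$, depending only on $\beta_1,\beta_2,t$, such that entrywise*
$$M_t=a_tP,\qquad V_t=b_t(P^2+\theta_tQ^2).$$

*Proof.* With $\gamma=1+\beta_1^2/\beta_2$, expansion gives
$$\beta_1G_1+G_2=\gamma P,\qquad \beta_2G_1^2+G_2^2=\gamma(P^2+\beta_2Q^2).$$
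Each later step multiplies these sums by $\beta_1$ and $\beta_2$, and adds $P$ and $P^2$, respectively. ∎

Thus, for $\epsilon=0$ and $\kappa_t=a_t/\sqrt{b_t}$,
$$U_t=\kappa_t\frac{P}{\sqrt{P^2+\theta_tQ^2}}.\tag{2}$$

Take $P_{ij}=1$ and $Q_{ij}=L(i-j)$. The gradients have rank at most two. As $L\to\infty$, the direction $U_2$ tends to $\kappa_2I$, which has stable rank $n$. However, its entry size is only of order $n^{-1/2}$, so a check of entry sizes would reveal the problem.

#### 3.1.1 Key intuitions

**The denominator acts as a mask.** Equation (2) keeps the sign of $P$ where $|P|\gg|Q|$ and suppresses the entries where $|P|\ll|Q|$. The sign pattern of a low-rank matrix without zeros always has a large singular value (Forster, 2002). We will use the mask to remove that singular value while keeping a constant fraction of the entries.

**Concentration makes oscillation cheap.** We take $P$ and $Q$ to be polynomials of degree $O(k)$ in an inner product of dimension $O(k)$, so their rank is $2^{O(k)}$. The inner product is standard Gaussian. A polynomial can oscillate $k$ times on a bounded window, and the mask hides its growth outside the window. In our construction, waves of frequency about $k$ have operator norm about $k^{-k/2}$. The gap between $2^{O(k)}$ and $k^{k/2}$ gives the theorem.

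### 3.2 A profile with vanishing moments

Fix an integer $k\ge2$, and put $d=(T-1)k$ and $q(s)=1+s^{4d}$.

**Lemma 2.** *There is an even polynomial $p$ of degree at most $2d$, with $|p(s)|\le2(11\max\{1,|s|\})^{2d}$, such that the functions*
$$\psi_t=\frac{p}{\sqrt{p^2+\theta_tq^2}},\qquad t=2,\dots,T,$$
*satisfy:*

1. $\int_{-1}^1\psi_t^2\,ds\ge1/4$;
2. $\int_{\mathbb R}|s|^j|\psi_t|\,ds\le C\,16^j$ *for* $0\le j\le k$;
3. $\int_{\mathbb R}s^j\psi_t\,ds=0$ *for* $0\le j<k$.

*Proof.* Let $\mathcal P$ be the space of even polynomials of degree at most $2d$, which has dimension $d+1$. Define
$$N(p)=\int_{-1}^1\frac{p^2}{1+p^2}\,ds.$$
We first show that every $p\in\mathcal P$ with $N(p)=1$ has all the stated properties except possibly item 3.

On $[-1,1]$ we have $\theta_tq^2\le4$. Hence $\psi_t^2\ge p^2/(4+4p^2)$ there, which gives item 1.

Since $N(p)=1$, we have $|p|\le2$ on a set $E\subset[-1,1]$ of measure at least $3/4$. The Remez inequality (Borwein and Erdélyi, 1995) implies that, for any interval $I\supset E$,
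$$\sup_I|p|\le(4|I|/|E|)^{\deg p}\sup_E|p|.$$
Taking $I=[-R,R]$ with $R=\max\{1,|s|\}$ gives the bound on $p$. For $|s|\ge1$ it follows that $|p|/q\le(16/|s|)^{2d}$. Therefore
$$|\psi_t(s)|\le\theta_t^{-1/2}\min\{1,(16/|s|)^{2d}\}.\tag{3}$$
Since $k\le2d-2$, integrating (3) gives item 2 with constant $64\,\theta_t^{-1/2}$.

Now let $p_0$ lie on the unit sphere of $\mathcal P$. The function $a\mapsto N(ap_0)$ increases continuously and strictly from $0$ to $2$. So there is a unique $a(p_0)>0$ with $N(a(p_0)p_0)=1$, and $a(\cdot)$ is continuous and even.

Map $p_0$ to the $(T-1)k=d$ integrals in item 3, evaluated at $p=a(p_0)p_0$. This map from $S^d$ to $\mathbb R^d$ is odd. It is continuous by (3) and dominated convergence. By the Borsuk–Ulam theorem, it has a zero. ∎

### 3.3 A kernel with large entries and small norm

Let $x\sim\mathcal N(0,I_{2k+1})$, and let $u$ be independent and uniform on the unit sphere $S^{2k}$. For $\tau\in(0,1]$, define
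$$K_t(x,u)=\psi_t(\langle x,u\rangle/\tau),\qquad(\mathcal K_tg)(x)=\mathbb E_u[K_t(x,u)g(u)].$$
The operator $\mathcal K_t$ acts between the two $L^2$ spaces, and $|K_t|\le1$. Theorems 1 and 2 use only $\tau=1$.

**Lemma 3.** *There is $C_0\ge1$, depending only on $\beta_1,\beta_2,T$, such that for $t=2,\dots,T$,*
$$\mathbb E K_t^2\ge\frac{\tau}{17},\qquad\|\mathcal K_t\|_*\le\lambda:=\left(\frac{C_0\tau}{\sqrt k}\right)^k.$$

*Proof.* The variable $\langle x,u\rangle$ is standard Gaussian. So $\langle x,u\rangle/\tau$ has density at least $\tau/\sqrt{2\pi e}$ on $[-1,1]$. Item 1 of Lemma 2 gives the first claim.

Let $\mathcal E_\omega$ be the operator with kernel $e^{i\omega\langle x,u\rangle}$. Then $\mathcal E_\omega^*\mathcal E_\omega$ has kernel $e^{-\omega^2(1-\langle u,u'\rangle)}$. This kernel is symmetric and positive, with constant row integrals, so its norm is at most the row integral.

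The variable $z=\langle u,u'\rangle$ has density proportional to $(1-z^2)^{k-1}$, and
$$\int_{-1}^1(1-z^2)^{k-1}dz\ge2\int_0^1(1-z)^{k-1}dz=\frac2k.$$
Using $1-z^2\le2(1-z)$, we obtain
$$\|\mathcal E_\omega\|_*^2\le\frac k2\,2^{k-1}\int_0^\infty y^{k-1}e^{-\omega^2y}\,dy\le\frac{2^kk!}{\omega^{2k}}.\tag{4}$$

Let $\widehat\psi_t(\omega)=\int\psi_t(s)e^{-i\omega s}ds$. Subtract the first $j$ Taylor terms of the exponential and apply items 2 and 3. This gives
$$|\widehat\psi_t(\omega)|\le C\,\frac{16^j|\omega|^j}{j!},\qquad0\le j\le k.\tag{5}$$

The rational function $p/q$ has no real poles and vanishes at infinity, and $|\psi_t'|\le\theta_t^{-1/2}|(p/q)'|$. Hence $\psi_t,\psi_t'\in L^2(\mathbb R)$. So $\widehat\psi_t$ is integrable, and Fourier inversion gives
$$\mathcal K_t=\frac1{2\pi}\int\widehat\psi_t(\omega)\,\mathcal E_{\omega/\tau}\,d\omega.$$
Apply (4), and use (5) with $j=k$ for $|\omega|\le1$ and with $j=k-2$ for $|\omega|>1$:
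$$\|\mathcal K_t\|_*\le\frac{\tau^k\sqrt{2^kk!}}{2\pi}\int\frac{|\widehat\psi_t(\omega)|}{|\omega|^k}\,d\omega\le C\tau^k\sqrt{2^kk!}\,\frac{16^k}{(k-2)!}\le\frac{Ck^2(23\tau)^k}{\sqrt{k!}}.$$
The bound $k!\ge(k/e)^k$ completes the proof. ∎

### 3.4 From the kernel to a network

The next two lemmas select rows and columns of the kernel. They are proved in Appendix A.

**Lemma 4 (Rows).** *If $m\ge272/\tau$, there are points $x_1,\dots,x_m$ with $|x_i|^2\le C(k+\log m)$ such that the following holds. For $w_t(u)=(K_t(x_i,u))_{i\le m}$ and $\Sigma_t=\mathbb E_u[w_tw_t^\top]$,*
$$\operatorname{tr}\Sigma_2\ge\tau m/34,\qquad\|\Sigma_t\|_*\le1+4Tm\lambda\quad(t=2,\dots,T).$$

**Lemma 5 (Columns; after Batson, Spielman and Srivastava, 2012).** *Let $w$ be a random vector in $\mathbb R^N$ with $\|\mathbb E ww^\top\|_*\le\sigma$. For every $n$ there are values $w^{(1)},\dots,w^{(n)}$ of $w$ with $\|\sum_jw^{(j)}w^{(j)\top}\|_*\le2\sigma(N+n)$.*

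**Proposition 1.** *Suppose $C/\tau\le n\le1/\lambda$. There are $n\times n$ matrices $G_1,\dots,G_T$ of rank at most $2^{4Tk}$, with entries bounded by $(C(k+\log n)/\tau)^{4Tk}$, such that for all $\epsilon\in[0,1/n]$ and $t=2,\dots,T$,*
$$\operatorname{rms}(U_t)^2\ge c\tau,\qquad\|U_t\|_*^2\le Cn/\tau.$$

*Proof.* Apply Lemma 4 with $m=n$. Since $|w_2(u)|^2\le n$, the event $|w_2(u)|^2\ge\tau n/68$ has probability at least $\tau/68$. On this event every $w_t$ obeys the same lower bound, because $\theta_t\le\theta_2$.

Condition on this event, and stack $w_2,\dots,w_T$ into one vector. Its second moment matrix has norm at most $(68/\tau)\sum_t\|\Sigma_t\|_*\le C/\tau$. Lemma 5 then supplies $u_1,\dots,u_n$ in the event for which each matrix $(K_t(x_i,u_j))_{ij}$ has squared spectral norm at most $Cn/\tau$. Each also has mean-square entry at least $\tau/68$.

Define the gradients by (1), with
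$$P_{ij}=p(\langle x_i,u_j\rangle/\tau),\qquad Q_{ij}=q(\langle x_i,u_j\rangle/\tau).$$
Each column of each $G_t$ lists the values at $x_1,\dots,x_n$ of a polynomial of degree at most $4d$ in $2k+1$ variables. Therefore
$$\operatorname{rank}G_t\le\binom{4d+2k+1}{2k+1}\le2^{4Tk}.$$
The entry bound follows from the bounds on $p$ and $|x_i|$.

For $\epsilon=0$, equation (2) gives $(U_t)_{ij}=\kappa_tK_t(x_i,u_j)$, and the claims follow. Since $q\ge1$, we have $V_t\ge c$ entrywise. So taking $\epsilon\le1/n$ changes each entry by at most $C/n$, and changes $U_t$ by at most $C$ in Frobenius norm. This is absorbed in the constants. ∎

Any sequence of low-rank matrices is, up to scale, a sequence of gradients in a training run.

**Lemma 6 (Realization).** *Let $G_1,\dots,G_T\in\mathbb R^{n\times n}$ have rank at most $B\le n$, and let $\Lambda=\max_t\|G_t\|_*>0$. There are $T$ batches of size $B$ with a linear loss, and a network $f(\xi)=W_3W_2W_1\xi$ with $n_0=n_3=TB$ whose initial weights satisfy the spectral condition, with the following property. When all layers are trained by Adam with any learning rates, the gradient for $W_2$ at step $t$ is $G_t/(B\Lambda)$.*

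*Proof.* Write $G_t=L_tS_tR_t^\top$, where $L_t,R_t\in\mathbb R^{n\times B}$ have orthonormal columns and $S_t$ is diagonal. Initialize $W_2$ to any orthogonal matrix, and set
$$W_1=\sqrt{n/n_0}\,[R_1\ \cdots\ R_T],\qquad W_3=\sqrt{n_3/n}\,[L_1\ \cdots\ L_T]^\top.$$
The bracketed matrices have spectral norm in $[1,\sqrt T]$, so the spectral condition holds.

Index input and output coordinates by pairs $(t,b)$. Let example $b$ of batch $t$ be
$$\xi_{t,b}=\sqrt{n_0}\,e_{(t,b)},\qquad r_{t,b}=\frac{(S_t)_{bb}}{\Lambda\sqrt{n_3}}\,e_{(t,b)}.$$
Before step $t$, the $t$th block of columns of $W_1$ and the $t$th block of rows of $W_3$ receive only zero gradients. So Adam has not moved them. The gradient for $W_2$ at step $t$ is therefore
$$\frac1B\sum_b(W_3^\top r_{t,b})(W_1\xi_{t,b})^\top=\frac{L_tS_tR_t^\top}{B\Lambda}.\qquad∎$$

**Proof of Theorem 1.** Take $\tau=1$ and $k=\lceil3\log n/\log\log n\rceil$. Then $\lambda=n^{-3/2+o(1)}$, so Proposition 1 applies for large $n$. It gives matrices of rank at most $B=2^{4Tk}\le n^{C/\log\log n}$. Their entries are at most $(C\log n)^{4Tk}=n^{O(1)}$, so $B\Lambda=n^{O(1)}$.

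Realize these matrices by Lemma 6. Adam with offset $\epsilon$ on the network produces the same directions as Adam with offset $\epsilon B\Lambda$ on the $G_t$. The latter offset is at most $1/n$ when $\epsilon\le n^{-C}$ and $C$ is large enough. ∎

### 3.5 Extension: nonlinearities and Gaussian weights

The columns of our kernel are indexed by uniformly random directions. Gaussian hidden neurons supply such directions, and finite differences of the activation supply the polynomials.

**Proof of Theorem 2.** Take $T=2$, $\tau=1$ and $k=\lceil3\log m/\log\log m\rceil$, so that $m\lambda\le1$ for large $m$. Fix $x_1,\dots,x_m$ from Lemma 4. Put $D=4k$ and
$$g_1=q+\tfrac{\beta_1}{\beta_2}p,\qquad g_2=p-\beta_1q.$$

*The data.* Each $g_t$ is even and has degree at most $D$. So $|y|^Dg_t(\langle x_i,y\rangle/|y|)$ is a homogeneous polynomial of degree $D$ in $y\in\mathbb R^{2k+1}$. By polarization, the space of such polynomials has a basis $\langle a_l,y\rangle^D$, $l=1,\dots,N$, with unit vectors $a_l$ and $N=\binom{6k}{2k}$. Write
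$$|y|^Dg_t(\langle x_i,y\rangle/|y|)=\sum_l\gamma_{til}\langle a_l,y\rangle^D.$$

Let $n_0=2k+2$ and $0<\delta\le1/D$. Batch $t$ contains the $B=N(D+1)\le m^{C/\log\log m}$ examples
$$\xi_{l,h}=\sqrt{n_0}\,(1,h\delta a_l),\qquad(r_{t,l,h})_i=\alpha(-1)^{D-h}\binom Dh\gamma_{til},\qquad0\le h\le D.$$
Here $\alpha>0$ makes every $|r_{t,l,h}|\le1/\sqrt m$ and does not depend on $\delta$.

*The gradients.* Since $W_2$ starts at zero, the first step does not move $W_1$. Write its $j$th row as $(z_j,y_j)/\sqrt{n_0}$, and put $u_j=y_j/|y_j|$. For $t=1,2$, entry $(i,j)$ of the gradient for $W_2$ is
$$\frac\alpha B\sum_l\gamma_{til}\sum_{h=0}^D(-1)^{D-h}\binom Dh\phi\big(z_j+h\delta\langle a_l,y_j\rangle\big).$$
The inner sum is a finite difference of order $D$. After division by $\alpha\delta^D/B$, the entry converges as $\delta\to0$ to
$$\phi^{(D)}(z_j)\,|y_j|^D\,g_t(\langle x_i,u_j\rangle).$$

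The analytic function $\phi^{(D)}$ is not identically zero, so $\phi^{(D)}(z_j)\ne0$ almost surely. Also $g_1$ and $g_2$ have no common real zero, because $q\ge1$. By (2), almost surely and uniformly over $\epsilon\in[0,\delta^{D+1}]$,
$$(U_2)_{ij}\longrightarrow U^\infty_{ij}:=\kappa_2\operatorname{sign}(\phi^{(D)}(z_j))\,K_2(x_i,u_j).$$

These entries are bounded, and their laws do not depend on $j$ or $n$. By dominated convergence we can fix $\delta$, independently of $n$, so that every entry has mean-square error at most $1/m$ for all $\epsilon\le\epsilon_0:=\delta^{D+1}$. Then $\|U_2-U^\infty\|_F^2\le50n$ with probability at least $0.98$.

*The norms.* Up to signs, the columns of $U^\infty/\kappa_2$ are the i.i.d. vectors $w_2(u_j)$. Their squared norms lie in $[0,m]$ and have mean at least $m/34$. By Chebyshev's inequality, $\|U^\infty\|_F^2\ge\kappa_2^2mn/68$ except with probability at most $136/n$.

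For independent positive semidefinite $m\times m$ matrices $X_j$ of norm at most $L$, the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives
$$\mathbb E\Big\|\sum_jX_j\Big\|_*\le(e-1)\Big\|\sum_j\mathbb EX_j\Big\|_*+L\log m.$$
Take $X_j=w_2(u_j)w_2(u_j)^\top$ and $L=m$, and use $\|\Sigma_2\|_*\le9$. By Markov's inequality, $\|U^\infty\|_*^2\le C(n+m\log m)$ with probability at least $0.98$.

For large $m$, all three events hold together with probability at least $0.9$. The triangle inequality gives the two norm bounds. Finally, $B\le m^{C/\log\log m}$ implies $\log B\cdot\log\log B\le C\log m$, which gives the last assertion. ∎

## 4 Upper bounds that hold for all data

The construction uses two steps and a growing batch. Both are necessary. The following bounds hold for arbitrary $n\times n$ gradients of rank at most $B$, and are proved in Appendix B.

**Theorem 3 (The first step).** *There is an absolute $c>0$ such that, for $\epsilon>0$ and $1\le B\le\sqrt n$,*
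$$cB^2\log\frac{en}{B^2}\ \le\ \sup_{1\le\operatorname{rank}G_1\le B}\operatorname{srank}(U_1)\ \le\ 4B^2\log\frac{en}{B^2}.$$
*Moreover, for all $B$ and all $\epsilon\ge0$, if $\operatorname{rank}G_1\le B$ and $\operatorname{rms}(U_1)=\rho>0$, then*
$$\operatorname{srank}(U_1)\le8B^2\log(2/\rho^2).$$

The case $\epsilon=0$ is SignSGD. Replacing $B$ by $Bt$ covers the sign of any linear combination of $t$ gradients. So momentum followed by a sign cannot produce the effect in Theorem 1.

**Theorem 4 (Any step).** *There is an absolute $C$ such that the following holds for all $\beta_1,\beta_2$ and $\epsilon\ge0$. Suppose $G_1,\dots,G_t$ have rank at most $B$ and $U_t\ne0$. Put $\rho=\operatorname{rms}(U_t)/\max_{ij}|(U_t)_{ij}|$. Then*
$$\operatorname{srank}(U_t)\le(C/\rho)^{CBt}.$$

At fixed $B$ and $t$, it follows that $\|U_t\|_*=\Theta(n)$ if and only if $\operatorname{rms}(U_t)=\Theta(1)$. This needs no independence between neurons, and the data may change with width. It also follows that the conclusion of Theorem 1 requires $B=\Omega(\log n)$.

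The exponent of $1/\rho$ must grow with $B$. To see this, fix $k\ge3$ and take $\tau=n^{-1/k}/C_0$ in Proposition 1. At the constant batch size $2^{4Tk}$, this gives
$$\operatorname{rms}(U_t)\ge cn^{-1/(2k)},\qquad\operatorname{srank}(U_t)\ge cn^{1-2/k}.$$
So the exponent is at least $2k-4$, which is of order $\log B$. At the first step, by contrast, the dependence on $1/\rho$ is logarithmic.

## 5 Comparisons to existing scaling rules

### 5.1 Contrast to batch-size corrections and Frobenius normalization

**Corollary 1.** *In the setting of Theorem 1, consider updates of the form $-\eta U_t$ or $-\eta U_t/\|U_t\|_F$, where $\eta$ depends only on the dimensions, the batch size and the step. For each $t\in\{2,\dots,T\}$, there is a problem of those dimensions and that batch size on which the middle layer has*
$$\|\Delta W\|_*\ge cn^{1/4}\qquad\text{or}\qquad\|\Delta W\|_*\le Cn^{-1/4}.$$

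*Proof.* Use Lemma 6 to realize a second problem in which every $G_t$ is the all-ones matrix. We may assume $\epsilon\le1/(Bn)$. Its directions are then constant matrices with entries in $[1/2,1]$.

Both problems have $\|U_t\|_F=\Theta(n)$, but their spectral norms differ by a factor $\Omega(\sqrt n)$. Under either rule, their updates differ by such a factor too. One of the two must therefore satisfy the stated bound. ∎

Every fixed power of $B$ is $n^{o(1)}$ here, so the error exceeds any polynomial allowance for batch size.

### 5.2 Comparison with spectral normalization and larger $\epsilon$

Dividing $U_t$ by its spectral norm enforces the condition by construction. Corollary 1 shows that its Frobenius norm is not a worst-case substitute, even at subpolynomial batch size.

A large offset also prevents the collapse. Entrywise we have $U_tM_t\ge\epsilon U_t^2$, and $M_t$ has rank at most $Bt$. Hence
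$$\epsilon\|U_t\|_F^2\le\langle U_t,M_t\rangle\le\|U_t\|_*\sqrt{Bt}\,\|M_t\|_F,$$
which for $\epsilon>0$ rearranges to
$$\operatorname{srank}(U_t)\le Bt\left(\frac{\operatorname{rms}(M_t)}{\epsilon\operatorname{rms}(U_t)}\right)^2.$$
Any example with the properties in Theorem 1 must therefore have $\epsilon\le n^{-1/2+o(1)}\operatorname{rms}(M_t)$. An offset that is polynomially small relative to the momentum is unavoidable.

## 6 Related work

**Spectral conditions for adaptive optimizers.** The closest work is Yang, Simon and Bernstein (2023), which builds on the infinite-width limits of Yang and Littwin (2023). Later extensions to other optimizers (Gupta et al., 2026) and to depth (Zheng et al., 2026) keep the assumption of constant batch size. Kalra and Barkeshli (2026) derive Adam scalings assuming that its direction has order-one entries. Theorems 1 and 4 give limits on when that assumption determines the spectral norm.

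**Rank in training.** Davis and Drusvyatskiy (2025) prove low stable rank for activation matrices in randomly initialized networks. Gurung and Campbell (2026) note that the algebraic rank of an Adam update can exceed the batch size. Large algebraic rank is compatible with bounded stable rank, so it does not by itself conflict with μP.

**Sign-rank.** Forster (2002) proved that the sign pattern of an $n\times n$ rank-$B$ matrix without zeros has spectral norm at least $n/B$. Amano (2026) showed that Sylvester–Hadamard matrices attain this order. Theorem 3 extends Forster's argument to Adam's soft sign, using a change of basis modeled on the scatter estimators of Maronna (1976). Its lower bound uses Amano's result, and the additional logarithm is our contribution.

**Ideas behind the construction.** Alman and Williams (2017) obtain low-rank approximations by fitting a polynomial only where an inner product concentrates. Wunderlich (2026) uses a related idea to match most Hadamard signs with margin complexity $n^{o(1)}$. Those results allow an exceptional set of entries, whereas we must bound the norm of the whole matrix. Vanishing moments along a hidden direction are a standard tool in statistical query lower bounds (Diakonikolas, Kane and Stewart, 2017). Producing vanishing moments by an antipodal argument is the method associated with the Hobby–Rice theorem (1965).

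## 7 Conclusion

At fixed batch size and step number, order-one entry size gives an Adam direction the spectral norm that μP expects. In the worst case, the constant in this statement is polynomial in the batch size at the first step and superpolynomial at the second. Batch size $n^{O(1/\log\log n)}$ is enough for order-one entry size to coexist with spectral norm $O(\sqrt n)$.

We have not located the exact threshold between this value and $\log n$. Our examples also rely on precise cancellation between batches, and we do not claim that they describe natural data. They show that any guarantee for Adam with polynomial dependence on batch size needs an assumption beyond the rank of the gradients and the entry size of the updates.

## References

- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
- Amano. The sign-rank of Sylvester Hadamard matrices is $\Theta(\sqrt N)$. 2026. Cited as reported in Wunderlich (2026), Section 7.
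- J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- D. Davis and D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- A. Gupta, M. Ngom, S. Foreman and V. Vishwanath. Extending μP: Spectral conditions for feature learning across optimizers. arXiv:2602.20937, 2026.
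- A. Gurung and J. Campbell. Bi-phase training: Learning efficiently from scratch. arXiv:2610.37934, 2026.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.
- C. Hobby and J. Rice. A moment problem in $L_1$ approximation. *Proceedings of the AMS*, 1965.
- D. S. Kalra and M. Barkeshli. Quantifying hyperparameter transfer and the importance of embedding layer learning rate. arXiv:2605.21486, 2026.
- D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- S. Malladi, K. Lyu, A. Panigrahi and S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. *NeurIPS*, 2022.
- R. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 1976.
- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
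- H. Wunderlich. Inner product is hard for randomized PP protocols. arXiv:2612.35214, 2026.
- G. Yang and E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.
- G. Yang and E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.
- G. Yang, J. B. Simon and J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.
- C. Zheng, R. Wang, X. Zhang and C. Li. Spectral condition for μP under width-depth scaling. arXiv:2603.00541, 2026.

## Appendix A: Selecting rows and columns

**Proof of Lemma 4.** Draw the $x_i$ independently from $\mathcal N(0,I_{2k+1})$. We show that each of the three requirements fails with probability at most $1/4$.

*Lengths.* We have $\mathbb Ee^{|x|^2/4}=2^{k+1/2}$. By Markov's inequality and a union bound, $\max_i|x_i|^2\le4(k+1+\log(4m))$ except with probability at most $1/4$.

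*Trace.* The trace of $\Sigma_2$ is a sum of $m$ independent variables in $[0,1]$, each with mean $\mu\ge\tau/17$. By Chebyshev's inequality, it falls below $m\mu/2$ with probability at most $4/(m\mu)\le1/4$.

*Spectral norms.* The diagonal entries of $\Sigma_t$ lie in $[0,1]$. An off-diagonal entry is the kernel of $\mathcal K_t\mathcal K_t^*$ at two independent points. Its mean square is therefore a squared Hilbert–Schmidt norm:
$$\|\mathcal K_t\mathcal K_t^*\|_{HS}^2\le\|\mathcal K_t\|_*^2\|\mathcal K_t\|_{HS}^2\le\lambda^2.$$
So the off-diagonal part has expected Frobenius norm at most $m\lambda$. That norm exceeds $4Tm\lambda$ with probability at most $1/(4T)$. A union bound over $t$ completes the proof. ∎

**Proof of Lemma 5.** This is the upper barrier argument of Batson, Spielman and Srivastava. Scale so that $\sigma=1$. We maintain a matrix $A$ and a number $b$ with
$$A\prec bI,\qquad\Phi:=\operatorname{tr}(bI-A)^{-1}\le\tfrac12,$$
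starting from $A=0$ and $b=2N$.

Put $R=((b+2)I-A)^{-1}$ and $\Delta=\Phi-\operatorname{tr}R$. Comparing eigenvalues gives $\Delta\ge2\operatorname{tr}R^2$. Hence
$$\mathbb E\left[\frac{w^\top R^2w}{\Delta}+w^\top Rw\right]\le\frac{\operatorname{tr}R^2}{\Delta}+\operatorname{tr}R\le1.$$
Choose a value of $w$ for which the bracket is at most one. Then $w^\top Rw<1$, so $A+ww^\top\prec(b+2)I$. By the Sherman–Morrison formula, the new potential is
$$\operatorname{tr}R+\frac{w^\top R^2w}{1-w^\top Rw}\le\operatorname{tr}R+\Delta=\Phi.$$
Replace $(A,b)$ by $(A+ww^\top,b+2)$. After $n$ steps, $b=2N+2n$. ∎

## Appendix B: Proofs of the upper bounds

### B.1 The first step

At the first step, $U_1=G_1/(|G_1|+\epsilon)$. We drop the subscripts and put $\sigma=\|U\|_*$.

**Lemma 7.** *If $\epsilon>0$ and $\operatorname{rank}G\le B$, then for every $y>0$, at most $4B^2\sigma^2/y$ rows of $U$ have squared norm greater than $y$.*

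*Proof.* Rescale so that $\epsilon=1$, and write $G_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j\in\mathbb R^B$. Let $I$ be the set of rows in question, and put $\nu=y/B$.

For $\delta>0$, maximize
$$\nu\log\det A-\sum_j\log(1+b_j^\top Ab_j)-\delta\operatorname{tr}A$$
over positive definite $A$. A maximum exists because the objective tends to $-\infty$ if any eigenvalue tends to $0$ or $\infty$. At a maximizer, set
$$z_i=A^{-1/2}a_i,\qquad w_j=A^{1/2}b_j,\qquad\widetilde w_j=\frac{w_j}{\sqrt{1+|w_j|^2}}.$$
Then $G_{ij}=\langle z_i,w_j\rangle$, and the first-order condition reads
$$\sum_j\widetilde w_j\widetilde w_j^\top=\nu\,\mathrm{Id}-\delta A.\tag{6}$$
In particular, $\sum_j|\widetilde w_j|^2\le\nu B=y$.

If $|z_i|\le1$, then $|U_{ij}|\le|w_j|/(1+|w_j|)\le|\widetilde w_j|$ for all $j$, so $i\notin I$. Thus $|z_i|>1$ for every $i\in I$.

For $i\in I$, put $Z_{ij}=\langle z_i/|z_i|,\widetilde w_j\rangle$. This has the sign of $G_{ij}$, and $|Z_{ij}|\le\min\{1,|G_{ij}|\}\le2|U_{ij}|$. By (6), $\sum_jZ_{ij}^2\ge\nu-\delta|a_i|^2$. Therefore
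$$\frac{|I|}2\Big(\nu-\delta\max_i|a_i|^2\Big)\le\sum_{i\in I}\sum_jU_{ij}Z_{ij}\le\sigma\sqrt{|I|}\sqrt y.$$
The last step uses $\langle U,XY^\top\rangle\le\|U\|_*\|X\|_F\|Y\|_F$. The set $I$ does not depend on $\delta$. Letting $\delta\to0$ gives $|I|\le4\sigma^2y/\nu^2=4B^2\sigma^2/y$. ∎

**Proof of Theorem 3.** *Upper bounds.* Let $F(y)$ count the rows with squared norm greater than $y$. Then $\|U\|_F^2=\int_0^\infty F(y)\,dy$, and $F(y)\le\min\{n,4B^2\sigma^2/y\}$.

No row has squared norm above $\sigma^2$. Splitting the integral at $B^2\sigma^2/n$ gives
$$\|U\|_F^2\le B^2\sigma^2+4B^2\sigma^2\log(n/B^2),$$
which proves the first upper bound.

No row has squared norm above $n$ either. Splitting at $\rho^2n/2$ gives
$$\|U\|_F^2\le\tfrac12\|U\|_F^2+4B^2\sigma^2\log(2/\rho^2),$$
which proves the second. The case $\epsilon=0$ follows by taking a limit.

*Lower bound.* By Amano (2026), there is an absolute $A\ge1$ such that, for every power of two $h$, the $h\times h$ Sylvester–Hadamard matrix $H$ is the sign pattern of a real matrix $Y$ of rank at most $A\sqrt h$.

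Take the largest such $h$ with $A\sqrt h\le B$, or $h=1$ if there is none. Then $\operatorname{rank}Y\le B$ and $B^2/(2A^2)\le h\le B^2$.

Put $N=\lfloor n/h\rfloor$, and let $J$ be the $N\times N$ matrix with $J_{ij}=\mathbf 1\{ij\le N\}$. Since $\sum_{j\le N/i}j^{-1/2}\le2\sqrt{N/i}$, the Schur test gives $\|J\|_*\le2\sqrt N$. Also,
$$\|J\|_F^2=\sum_{i\le N}\lfloor N/i\rfloor\ge\frac N2\max\{1,\log(N+1)\}\ge\frac N4\log\frac{en}{B^2}.$$

Let $X^{(L)}$ be the rank-one matrix with entries $((N+\frac12)/(ij))^L$. Take $G=X^{(L)}\otimes Y$, padded with zeros to size $n\times n$. Its rank is at most $B$. As $L\to\infty$, the direction $U$ tends to $J\otimes H$, padded in the same way. The stable rank of this limit is
$$h\cdot\operatorname{srank}(J)\ge\frac{B^2}{32A^2}\log\frac{en}{B^2}.\qquad∎$$

### B.2 Any step

We use two standard results.

- **Goldberg and Jerrum (1995).** Suppose a family of sets has $r$ real parameters, and membership is given by a Boolean formula in $s$ polynomial equalities or inequalities of degree at most $\ell$. Then its VC dimension is at most $2r\log_2(8e\ell s)$.
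- **Haussler (1995).** Suppose a class of $[0,1]$-valued functions has pseudo-dimension at most $\Delta$, meaning that its subgraphs have VC dimension at most $\Delta$. Then any subset that is $\zeta$-separated in $L^1$ of a probability measure has size at most $e(\Delta+1)(2e/\zeta)^\Delta$.

**Proof of Theorem 4.** Factor each gradient through $\mathbb R^B$, and concatenate the factors. Then $(U_t)_{ij}=F_{a_i}(b_j)$ with $a_i,b_j\in\mathbb R^{Bt}$, where
$$F_a(b)=\frac{M(a,b)}{\sqrt{V(a,b)}+\epsilon}$$
for polynomials $M$ and $V$ of degrees two and four.

Whether $F_a(b)\ge\theta$ is determined by the signs of
$$\theta,\qquad V,\qquad M-\theta\epsilon,\qquad(M-\theta\epsilon)^2-\theta^2V.$$
This takes at most eight predicates of degree at most six. So the rows of $U_t$, viewed as functions of the column index, have pseudo-dimension at most $21Bt$.

Let $\kappa=\max_{ij}|(U_t)_{ij}|$, and map $[-\kappa,\kappa]$ affinely onto $[0,1]$. Choose a maximal $\zeta$-separated set of rescaled rows, with $\zeta=\rho^2/8$ and the uniform measure on columns. It has size $N\le(C/\rho)^{CBt}$.

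Replace each row of $U_t$ by a nearest chosen row, obtaining a matrix $U'$ of rank at most $N$. In each row, the error has mean absolute value at most $2\kappa\zeta$ and maximum at most $2\kappa$. Hence
$$\|U_t-U'\|_F^2\le4\kappa^2\zeta n^2=\tfrac12\|U_t\|_F^2.$$
By the Eckart–Young theorem, the top $N$ singular values of $U_t$ carry at least half of its squared Frobenius norm. Thus $N\|U_t\|_*^2\ge\frac12\|U_t\|_F^2$, and $\operatorname{srank}(U_t)\le2N$. ∎
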